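# A Sharp Minimax Analysis of Repeatable Bandits with a Known Tail Constant

Claude

*Autonomous unpublished manuscript*

## Abstract

A repeatable bandit problem (RBP) is a sequential decision problem in which each machine is valued by the supremum of its rewards. Xu, Deng, and Salado introduced it for verification planning. Under a linear tail condition with a known constant $D$, they bounded the regret of their UCBRB rule after $n$ plays of $K$ machines by $8(K-1)\ln(n)/D+O(K)$. However, they proved no lower bound. Here we determine how far this guarantee can be improved for fixed $K$ and $D$. First, if the horizon is known and the rewards are uniform on intervals of length at most $1/D\le 1$, the minimax regret is

$$\frac{K-1}{D}\Big(\ln n-\ln\ln n-\ln\ln\ln n+\ln\kappa-1+o(1)\Big),$$

where $\kappa=\max_{z>0}z^2K_0(z)\approx0.48$ and $K_0$ is a modified Bessel function. Next, allowing every distribution that satisfies the tail condition adds at most $(K-1)/D+o(1)$. Finally, among worst-case guarantees that one policy meets at all horizons, that of UCBRB with coefficient 1 in place of 4 is optimal up to an additive constant for two machines, and up to $O(\ln\ln\ln n)$ for more.

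## 1 Introduction

Verification planning decides which tests and corrections to apply while a system is developed. A planner who has found a good strategy can reuse it, so a candidate activity is worth as much as the best strategy that begins with it. Xu, Deng, and Salado [1] modeled this feature as an RBP. Their upper confidence bound rule for repeatable bandits (UCBRB) plays the machine that maximizes

$$x_k^{\max}+\frac{4\ln t}{D\,n_k}.\tag{1}$$

Here $x_k^{\max}$ is the best reward in the $n_k$ plays of machine $k$, and $t$ is the number of plays so far.

The regret bound in [1] is logarithmic even in the worst case over the gaps between machines. It is called optimal there, but no lower bound is given. Bounds for a fixed instance do not settle the worst case, because the hardest instance changes with the horizon. The contributions of this paper, all for fixed $K$ and a fixed, known $D$, are as follows.

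First, we prove a minimax lower bound that holds for every policy and is explicit down to its constant term (Theorem 1).

Second, we design a windowed UCBRB rule for a known horizon (Theorem 2). It matches the lower bound up to $o(1)$ for uniform machines, which are the model used in [1] to calibrate $D$. On the whole tail class it matches within $1/D+o(1)$ per suboptimal machine.

Third, we study policies that do not know the horizon, such as (1). Coefficient 1 reduces the leading term of the bound in [1] by a factor of eight (Theorem 3). No such policy can save more than a further $O(\ln\ln\ln n)$ at all large horizons, or more than a constant when $K=2$ (Theorem 4).

Section 2 reviews related work, and Section 3 defines the model. Section 4 states the results. Section 5 describes the hard instances, and Section 6 concludes. The proofs are in the Appendix.

## 2 Literature Review

### 2.1 Bandit-based Methods

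Lai and Robbins [2] and Burnetas and Katehakis [3] identified the optimal coefficient of $\ln n$ on a fixed instance. Cowan and Katehakis attained it for uniform rewards [4] and for general scores of a distribution [5]. However, these results are not uniform in the instance. For example, the remainder bound in [4] diverges as a gap tends to zero.

Galichet et al. [6] used a linear tail condition to study machines ranked by their infimum, and [1] borrows their concentration lemma. David and Shimkin [7] used a known tail bound and an index based on the running maximum. They determined the sample complexity of finding one near-maximal reward up to logarithmic factors. Carpentier and Valko [8] studied the largest single reward under heavy tails. These objectives differ from the cumulative regret of an RBP, for which we know of no published minimax lower bound.

Our windowed rule lowers the exploration level of heavily played machines. This idea comes from Lai [9] and from Audibert and Bubeck [10]. We also follow [10] in analyzing the largest underestimation of the best machine.

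### 2.2 Lower Bound Methods for Sequential Decision-making

Honda and Takemura [11] and Garivier et al. [12] found second-order terms of order $-\ln\ln n$ for fixed instances of mean-reward bandits, without matching coefficients. Bubeck et al. [13] averaged over the gap in a change of measure. In sequential testing, Pollak [14] and Fellouris and Tartakovsky [15] chose mixing distributions that make one-sided tests almost minimax.

We use the same idea of a least favorable mixture. An additional difficulty is that a bandit problem prescribes no error probability. The error that a policy can afford on one instance depends on how little it can explore there, which depends on further instances. We therefore apply the change of measure three times in succession.

## 3 Repeatable Bandit Framework

### 3.1 Reward Distributions

There are $K\ge2$ independent machines. Machine $k$ yields i.i.d. rewards in $[0,1]$, and $u_k$ is the supremum of their support. For $D>0$, let $\mathcal F_D$ be the class of distributions on $[0,1]$ whose supremum $u$ satisfies

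$$P(X\ge u-\varepsilon)\ge\min\{1,D\varepsilon\}\qquad\text{for all }\varepsilon>0.\tag{2}$$

Theorem 1 of [1] is worded for arbitrary distributions, but its rule and its proof rely on this condition. For $D\ge1$, let $\mathcal U_D\subset\mathcal F_D$ consist of the uniform distributions on subintervals of $[0,1]$ of length at most $1/D$.

### 3.2 Minimax Regret Problems

A policy chooses each machine from past observations, possibly at random. Let $N_k$ be the number of plays of machine $k$ among the first $n$. As in [1], the regret is

$$R_n=\sum_k\Delta_k\,E N_k,\qquad \Delta_k=u_*-u_k,\qquad u_*=\max_k u_k.$$

The minimax regret $R_n^*(\mathcal C)$ is the infimum over policies of the worst-case regret when all machines belong to $\mathcal C$. These policies may depend on $n$, $K$, and $\mathcal C$. A policy is *horizon-free* if it does not depend on $n$.

The modified Bessel function $K_0$ satisfies

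$$\int_0^\infty e^{-\alpha x-\gamma/x}\,\frac{dx}{x}=2K_0(2\sqrt{\alpha\gamma}),\qquad\alpha,\gamma>0.\tag{3}$$

The function $z^2K_0(z)$ tends to zero as $z\to0$ and decays exponentially as $z\to\infty$. Its maximum $\kappa\approx0.48$ is attained at a point $z_0\approx1.55$. Table 1 collects the notation.

**Table 1: Summary of Notations**

| Symbol | Description |
|---|---|
| $n$, $L$ | Horizon and $L=\ln n$ |
| $n_k$, $N_k$ | Current and final number of plays of machine $k$ |
| $x_k^{\max}$, $x_k^{\min}$ | Largest and smallest reward seen from machine $k$ |
| $u_k$, $\Delta_k$ | Supremum and gap of machine $k$ |
| $\mathcal F_D$, $\mathcal U_D$ | Tail class and uniform class |
| $\Lambda_n$ | $\ln n-\ln\ln n-\ln\ln\ln n+\ln\kappa$ |

## 4 Proposed Minimax Approach

Throughout, $K$ and $D$ are fixed. The class $\mathcal C$ is either $\mathcal F_D$ with $D>0$ or $\mathcal U_D$ with $D\ge1$.

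### 4.1 Lower Bound for Repeatable Bandits

**Theorem 1.** *As $n\to\infty$,*
$$R_n^*(\mathcal C)\ge\frac{K-1}{D}\big(\Lambda_n-1-o(1)\big).$$

### 4.2 Windowed UCBRB Rule

Fix $0<\eta<1/5$. For large $n$, define two exploration levels,

$$\ell_+=\Lambda_n+3\eta,\qquad \ell_-=\ell_+-(1-2\eta)\ln L.$$

We call the interval $[L^{3/2},L^{3-\eta}]$ the *window*. The rule is:

- **Initialization:** give every machine one play.
- **Loop:** choose a machine with the largest index $x_k^{\max}+\ell_k/(Dn_k)$, where $\ell_k=\ell_+$ if $n_k$ lies in the window and $\ell_k=\ell_-$ otherwise.

The *range-corrected* version, intended for $\mathcal U_D$, uses $\ell_k=\ell_+-1+D(x_k^{\max}-x_k^{\min})$ inside the window.

**Theorem 2.** *The worst-case regret of the windowed rule on $\mathcal F_D$ is at most $\frac{K-1}{D}(\Lambda_n+3\eta+o(1))$. For $D\ge1$, that of the range-corrected rule on $\mathcal U_D$ is at most $\frac{K-1}{D}(\Lambda_n-1+3\eta+o(1))$.*

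Since $\eta$ is arbitrary, Theorems 1 and 2 give

$$R_n^*(\mathcal U_D)=\frac{K-1}{D}\big(\Lambda_n-1+o(1)\big),\qquad \Lambda_n-1-o(1)\le\frac{D\,R_n^*(\mathcal F_D)}{K-1}\le\Lambda_n+o(1).$$

For $D=1$, the lower bound uses only machines that are uniform on $[0,\theta_k]$ with $0<\theta_k\le1$. Their means are $\theta_k/2$. So the *traditional* bandit problem for this family has minimax regret $\frac{K-1}{2}(\Lambda_n-1+o(1))$.

### 4.3 Horizon-free Rules

**Theorem 3.** *Play each machine once and then follow (1) with 4 replaced by 1. On $\mathcal F_D$, for every $n$,*
$$R_n\le(K-1)\Big(\frac{\ln n+52}{D}+18\Big).$$

**Theorem 4.** *For every horizon-free policy there are infinitely many $n$ at which its worst-case regret on $\mathcal C$ is at least*
$$\frac{K-1}{D}\big(\ln n-\ln\ln\ln n-\ln K-19\big).$$
*If $K=2$, there are infinitely many $n$ at which it is at least $(\ln n-16)/D$.*

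## 5 Worst-case Design

### 5.1 Problem Description

The *hard family* is indexed by $r\in[0,D]^K$. In instance $r$, machine $k$ is uniform on $[0,e^{-r_k}]$. The best machine has the smallest coordinate, denoted by $r_*$.

Apply the map $x\mapsto\max\{0,1-(1-x)/D\}$ to every reward. The resulting machines belong to $\mathcal F_D$, and to $\mathcal U_D$ if $D\ge1$. All gaps are divided by $D$. A policy for $\mathcal C$ therefore yields a policy for the hard family with $D$ times its regret. So it suffices to prove Theorems 1 and 4 for the hard family, without the factor $1/D$.

### 5.2 Discussion

This subsection explains the terms informally and is not used in the proofs. Take $D=1$. Suppose that a rule abandons a machine when its count times its apparent gap reaches $\ell$. The rule then pays about $\ell$ for each poor machine.

It also abandons a machine that is actually best, by a margin $\delta$, with probability about $2Le^{-\ell}K_0(L\sqrt{2\delta})$. This mistake costs $n\delta$. Its expected cost peaks when $\delta$ has order $L^{-2}$, where it is about $\kappa ne^{-\ell}/L$.

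On such an instance, the nearly tied rival can safely be abandoned at a level that is lower by about $\ln L$. This saving has to pay for the mistake. Solving $\kappa ne^{-\ell}/L=\ln L$ gives $\ell=\Lambda_n$. The final $-1$ appears because the running maximum of a uniform machine falls short of its supremum, which ends its exploration slightly earlier.

## 6 Conclusion

With a known horizon, we have determined the minimax regret of RBPs up to $o(1)$ for uniform machines, and up to $(K-1)/D+o(1)$ under the tail condition alone. Without the horizon, changing one coefficient of UCBRB gives nearly all of the possible improvement.

Three limitations should be noted. First, $K$ and $D$ are fixed, $D$ is known, and the $o(1)$ terms may decay very slowly. Second, the constant term for $\mathcal F_D$ is only located in an interval, and a gap of order $\ln\ln\ln n$ remains for horizon-free policies when $K\ge3$. Third, the results concern a single RBP, as does the theorem of [1], and give no guarantee for tree search. Closing the two gaps and treating AND/OR trees are directions for future work.

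## Appendix

Except in Lemma 1 and Theorem 3, $n$ is large. The terms $O(\cdot)$ and $o(\cdot)$ may depend on $K$, $D$, and the fixed constants $\eta,B,\epsilon$. They are uniform over the policies and instances considered.

### A. Lower Bounds

We work in the hard family. Lemmas 2 and 3 below assume that

$$\text{the policy has }R_n\le(K-1)L\text{ on every instance of the family.}\tag{H}$$

We first record an elementary crossing estimate, which is needed only in Part B.

**Lemma 1.** *Let $Y_s$ be the minimum of the first $s$ terms of an i.i.d. sequence uniform on $[0,1]$. For $\ell\ge\ln2$ and $\delta\ge0$, put $b_s=\delta+\ell/s$ and $p_s=\exp(-\ell-s\delta-\ell^2/(2s))$. Then $P(Y_s\ge b_s)\le p_s$, and for $s\ge2$,*
$$P(Y_{s-1}<b_{s-1},\ Y_s\ge b_s)\le\min\Big\{\frac{\ell}{s-1}\,p_s^{1-1/s},\ \frac{9\ell}{s}\,p_s\Big\}.$$
*Consequently, $P(Y_s\ge b_s\text{ for some }s\le n)\le9\sum_{s\le n}\ell p_s/s$.*

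*Proof.* We have $(1-b_s)_+\le e^{-b_s-b_s^2/2}\le p_s^{1/s}$, which gives the first claim. The second event implies $b_s\le Y_s<b_{s-1}$. This interval has length $\ell/(s(s-1))$, and the density of $Y_s$ on it is at most $s(1-b_s)_+^{s-1}$. This gives the first bound in the minimum.

If $b_s\ge1$, the event has probability zero. Otherwise $p_s^{-1/s}\le e^{3/2}$, and $2e^{3/2}<9$ gives the second bound. The last claim follows by summing over the first crossing time, since $9\ell\ge1$. ∎

Fix a constant $B\ge8$ and put $m=L^6$. Call an instance $r$ *regular* if all its coordinates lie in $[L^{-4},B/L]$ and $r_k\ge r_*+L^{-4}$ for every machine $k$ other than the best machine $*$. Define

$$c_k(r)=\Delta_kE\min\{N_k,m\},\qquad V(r)=\sum_{k\ne*}\Delta_kE(N_k-m)_+,\qquad q(r)=P(N_*\le m).$$

If $\Delta_{\min}$ is the smallest gap of a machine $k\ne *$, then

$$R_n=\sum_{k\ne*}c_k+V,\qquad V\ge\Delta_{\min}(n-Km)\,q.\tag{4}$$

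We will replace a suboptimal coordinate $r_k$ by a value $a\in[0,r_*)$, which makes machine $k$ the best. Write $\rho=r_k-a$. Suppose that $r$ is regular and $r_*-a\le B\rho/L$. Expanding $\Delta_k=e^{-r_*}(1-e^{-(r_k-r_*)})$ gives

$$\frac{\rho}{\Delta_k}=1+\frac{\psi}{L}+O(L^{-2}),\qquad \psi:=L\Big(r_*+\frac\rho2+\frac{r_*-a}{\rho}\Big)=O(1).\tag{5}$$

Let $P_\rho$ and $Q$ be the laws of the history before and after the replacement. Let $W$ be the minimum of $-\ln X-a$ over the observed rewards $X$ of machine $k$, with $W=\infty$ if there are none. Multiplying the density ratios of these rewards gives

$$\frac{dP_\rho}{dQ}=e^{\rho N_k}\,\mathbf 1\{W\ge\rho\}.\tag{6}$$

**Lemma 2.** *Assume (H). For every regular $r$ and $k\ne*$,*
$$P(\Delta_kN_k<L-10\ln L)=O(L^{-4}),\qquad c_k=L+O(\ln L),\qquad V\le11(K-1)\ln L.$$

*Proof.* Take $a=r_*-L^{-5}$, so that (5) applies. Under $Q$, each play of a machine other than $k$ costs at least $L^{-5}/2$. So (H) gives $Q(N_k\le m)=O(L^6/n)$.

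On the event in the statement, $N_k\le2L^5\le m$ and $\rho N_k\le L-10\ln L+O(1)$. By (6), its probability is $O(nL^{-10})\cdot O(L^6/n)=O(L^{-4})$.

Since $\Delta_km\ge L$, it follows that $c_k\ge L-11\ln L$ for every $k\ne*$. The upper bounds on $c_k$ and $V$ now follow from (4) and (H). ∎

**Lemma 3.** *Assume (H). Fix a machine $k$, the other coordinates with minimum $r_*$, and $a\in[0,r_*)$. Let $J$ be an interval such that, for all $\rho\in J$, the instance with $r_k=a+\rho$ is regular, $r_k>r_*$, and $r_*-a\le B\rho/L$. Let $r'$ be the instance with $r_k=a$. Then*
$$q(r')\ge(1-o(1))\,\frac Le\int_Je^{-c_k-\psi}\,\frac{d\rho}{\rho},$$
*where $c_k$ and $\psi$ are evaluated at $r_k=a+\rho$.*

*Proof.* Write $N=N_k$ and $A=\{1\le N\le m\}$. By (6) and Fubini's theorem,

$$\int_JE_\rho\big[Ne^{-NW}\mathbf 1_A\big]\,d\rho=E_Q\Big[\mathbf 1_A\int_JNe^{-N(W-\rho)}\mathbf 1\{\rho\le W\}\,d\rho\Big]\le q(r').\tag{7}$$

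Fix $\rho\in J$ and work under $P_\rho$. Put

$$s_-=\Big\lceil\frac{L-10\ln L}{\Delta_k}\Big\rceil,\qquad s_+=\frac{L+\sqrt L}{\Delta_k}<m,\qquad G=\{s_-\le N\le s_+\}\subset A.$$

By Lemma 2, $P(N<s_-)=O(L^{-4})$. The variable $\Delta_k\min\{N,m\}-(L-10\ln L)$ has mean $O(\ln L)$, and its negative part has mean $O(L^{-3})$. Markov's inequality for its positive part gives $P(N>s_+)=O(L^{-1/2}\ln L)$. Hence $P(G)=1-o(1)$.

Removing the largest values lowers a conditional mean, so

$$E[N\mid G]\le E[\min\{N,m\}\mid N\ge s_-]\le(1+O(L^{-4}))\,c_k/\Delta_k.$$

With (5) and $c_k=L+O(\ln L)$, this gives $E[\rho N\mid G]\le c_k+\psi+o(1)$.

The successive rewards of machine $k$ can be written as $e^{-a-\rho-\zeta_i}$, with i.i.d. standard exponential variables $\zeta_i$. On $G$ we have $W-\rho\le\min_{i\le s_-}\zeta_i$, and this minimum has unconditional mean $1/s_-$. Therefore

$$E[N(W-\rho)\mid G]\le\frac{s_+}{s_-P(G)}=1+o(1).$$

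Jensen's inequality now gives

$$E_\rho\big[Ne^{-NW}\mathbf 1_A\big]\ge P(G)\,s_-\,e^{-E[NW\mid G]}\ge(1-o(1))\,\frac L\rho\,e^{-c_k-\psi-1}.$$

Substituting this into (7) proves the lemma. ∎

**Proof of Theorem 1.** We may assume that the policy has

$$R_n\le(K-1)(L-\ln L)\tag{8}$$

on the whole hard family, since otherwise the claimed bound already holds. In particular, (H) holds.

*The prior.* Fix $0<\epsilon<1/2$, and set

$$y_0=z_0^2/2,\qquad a=2L^{-2},\qquad I_\epsilon=\int_\epsilon^{1/\epsilon}e^{-x/2-y_0/x}\,\frac{dx}x.$$

Draw $y$ uniformly from $[(1-\epsilon)y_0,y_0]$. Independently, draw $x_2,\dots,x_K$ i.i.d. with density $e^{-x/2-y_0/x}/(xI_\epsilon)$ on $[\epsilon,1/\epsilon]$. Let

$$r_1=a+y/L^2,\qquad r_j=a+x_j/L\quad(j\ge2).$$

Write $\mathbb E$ for the average over this prior. Fix $k\ge2$, and let $r^{(k)}$ be $r$ with $r_k$ replaced by $a$. We take $B$ large in terms of $\epsilon$, so that all instances below are regular and both uses of Lemma 3 meet its conditions.

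*Step 1: exploration costs in $r^{(k)}$.* Put $\sigma_1=L^{-2}$ and $\sigma_j=L^{-1}$ for $j\ge2$. For $j\ne k$, let $r'$ be $r^{(k)}$ with $r_j$ replaced by $a'=a-\sigma_j/L$. The smallest gap of $r'$ is at least $\sigma_j/(2L)$. So (4) and Lemma 2 give

$$q(r')=O\Big(\frac{L\ln L}{n\sigma_j}\Big).$$

Apply Lemma 3 to machine $j$ of $r^{(k)}$, with replacement value $a'$. Here $\rho=r_j-a'$ has order $\sigma_j$, and its prior density is $O(1/\rho)$. Since $\psi=O(1)$, we obtain $\mathbb E\,e^{-c_j(r^{(k)})}=O(\ln L/(n\sigma_j))$. By Jensen's inequality,

$$\mathbb E\,c_j(r^{(k)})\ge L+\ln\sigma_j-\ln\ln L-O(1).$$

*Step 2: the affordable error in $r^{(k)}$.* Summing over $j\ne k$ gives

$$\sum_{j\ne k}\mathbb E\,c_j(r^{(k)})\ge(K-1)(L-\ln L)-\ln L-O(\ln\ln L).$$

By (4) and (8), $\mathbb E\,V(r^{(k)})\le(1+o(1))\ln L$. The smallest gap of $r^{(k)}$ is at least $(1-o(1))(1-\epsilon)y_0/L^2$. Using (4) again,

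$$\mathbb E\,q(r^{(k)})\le(1+o(1))\,\frac{L^2\ln L}{(1-\epsilon)y_0\,n}.\tag{9}$$

*Step 3: exploration costs in $r$.* Apply Lemma 3 to machine $k$ of $r$, with replacement value $a$. Now $\rho=x_k/L$ and $\psi\le x_k/2+y_0/x_k+o(1)$. The choice of prior and Jensen's inequality give

$$\mathbb E\,q(r^{(k)})\ge(1-o(1))\,\frac{LI_\epsilon}{e}\,e^{-\mathbb E c_k(r)}.$$

Comparing this with (9),

$$\mathbb E\,c_k(r)\ge L-\ln L-\ln\ln L-1+\ln\big((1-\epsilon)y_0I_\epsilon\big)-o(1).$$

The worst-case regret is at least $\sum_{k\ge2}\mathbb E\,c_k(r)$. By (3), $y_0I_\epsilon\to2y_0K_0(\sqrt{2y_0})=\kappa$ as $\epsilon\to0$. Letting $n\to\infty$ and then $\epsilon\to0$ proves the theorem. ∎

**Proof of Theorem 4.** If either assertion fails, then (H) holds at all large horizons $t$. We write $c_{k,t}$, $V_t$, $q_t$, $m_t$, and $N_k(t)$ to show the horizon.

For small $\sigma>0$, let $H_\sigma$ be the set of powers of two $t$ with $1/\sigma\le\ln t\le2/\sigma$. It has at least $1/\sigma$ elements. A *random instance of scale $\sigma$* has independent coordinates. One designated coordinate is uniform on $[\sigma^2,2\sigma^2]$, and the others are uniform on $[\sigma,2\sigma]$. For a suboptimal machine $k$ of such an instance $r$, obtain $r^{(k)}$ by replacing $r_k$ with an independent $a$ that is uniform on $[\sigma^4,2\sigma^4]$.

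At every $t\in H_\sigma$, both instances are regular with $B=8$, and Lemma 3 applies with $\psi\le11$ and $\rho\le2\sigma$. With Jensen's inequality, it gives

$$\mathbb E\,q_t(r^{(k)})\ge e^{-13}\sigma^{-1}\exp\big(-\mathbb E\,c_{k,t}(r)\big).$$

Let $n\ge\max H_\sigma$ satisfy $\ln n\le2/\sigma^2$. If $N_k(t)\le m_t$ for some $t\in H_\sigma$, then

$$\sum_{j\ne k}(N_j(n)-m_n)_+\ge t-Km_n\ge t/2.$$

The largest of a set of powers of two is at least half their sum. So the left side is always at least $\frac14\sum_{t\in H_\sigma}t\,\mathbf 1\{N_k(t)\le m_t\}$. Every suboptimal machine of $r^{(k)}$ has gap at least $\sigma^2/2$. Since $8<e^3$, it follows that

$$\mathbb E\,V_n(r^{(k)})\ge\frac{e^{-16}}{|H_\sigma|}\sum_{t\in H_\sigma}\exp\big(\ln t-\mathbb E\,c_{k,t}(r)\big).\tag{10}$$

Suppose that the first assertion fails. Take $n=\max H_\sigma$ and average (10) over the $K-1$ choices of $k$. By (4) and Jensen's inequality, the right side averages to at least $e^3K\ln(1/\sigma)$. By Lemma 2, the left side is at most $11(K-1)\ln(2/\sigma)$. This is a contradiction for small $\sigma$.

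Now let $K=2$, and suppose that the worst-case regret is at most $\ln t-16$ for all large $t$. Then (4) gives $\ln t-c_{k,t}\ge16+V_t$. Moreover, $r^{(k)}$ is itself a random instance of scale $\sigma^2$, with the two machines exchanged.

Fix a small $\sigma$ and let $\tau_i=\sigma^{2^i}$. Consider the random instances of scales $\tau_0,\tau_1,\dots$, with the best machine alternating. Let $f_i=\min_{t\in H_{\tau_i}}\mathbb E\,V_t$ for the $i$th one. Then $f_0\ge0$, and (10) gives $f_{i+1}\ge e^{f_i}$. However, the regret bound gives $f_i\le2/\tau_i=2\sigma^{-2^i}$. A tower of exponentials eventually exceeds this bound, which is a contradiction. ∎

### B. Upper Bounds

Multiply all rewards by $D$. The tail constant becomes 1, all gaps are at most $D$, and the regret is multiplied by $D$. Draw all reward sequences in advance and fix an optimal machine $*$. By (2), its rewards can be coupled with i.i.d. uniform variables $U_i$ so that $u_*-X_{*,i}\le U_i$. Its maximum after $s$ plays is then at least $u_*-Y_s$, with $Y_s$ as in Lemma 1.

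**Proof of Theorem 2.** Let $I_k(s)$ be the index of machine $k$ after $s$ plays, and put $Z=u_*-\min_{s\le n}I_*(s)$. All levels lie in $[\ell_-,\ell_+]$, and $\ell_+\le L$. Also,

$$ne^{-\ell_+}=e^{-3\eta}\kappa^{-1}L\ln L,\qquad ne^{-\ell_-}=O(L^{2-2\eta}\ln L).\tag{11}$$

*Step 1: reduction to a crossing.* Let $\tilde\ell(s)=\ell_+-L^{-1/4}$ in the window and $\tilde\ell(s)=\ell_-$ elsewhere. We claim that for $\delta\ge0$,

$$P(Z>\delta)\le P\big(Y_s\ge\delta+\tilde\ell(s)/s\text{ for some }s\le n\big)+O(n^{-2}).\tag{12}$$

For the uncorrected rule this follows from the coupling.

For the range-corrected rule, write $X_{*,i}=u_*-wU_i$ with $0<w\le1$, and let $\omega_s$ be the range of $U_1,\dots,U_s$. In the window, $I_*(s)<u_*-\delta$ means $wY_s>\delta+(\ell_+-1+w\omega_s)/s$. Dividing by $w$ shows that $Y_s>\delta+(\ell_+-1+\omega_s)/s$. The range is nondecreasing in $s$, and at $s=\lceil L^{3/2}\rceil$,

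$$P(\omega_s<1-L^{-1/4})\le s(1-L^{-1/4})^{s-1}=O(n^{-2}).$$

This proves (12). Lemma 1 with $\ell=\ell_-$ and $\delta=0$, together with (11), then gives

$$P(Z>0)=O(L^4/n).\tag{13}$$

*Step 2: the cost of underestimation.* Let $0<\delta\le D$ and $S=L^{3-\eta}$. Split the event in (12) according to its first crossing time $s$.

For $s\le\lceil L^{3/2}\rceil$, each crossing has probability at most $e^{-\ell_--\sqrt L/3}$. These times contribute $o(1/n)$ in total.

For $s>S$, use Lemma 1 with $\ell=\ell_-$. The first such time contributes at most $e^{-\ell_--S\delta}\le e^{-\ell_-}/(S\delta)$. The others contribute at most

$$\frac{9L}{S}\,e^{-\ell_-}\sum_{s\ge1}e^{-s\delta}\le \frac{9Le^{-\ell_-}}{S\delta}.$$

After multiplication by $n\delta$, their total is $O(L^{-\eta}\ln L)$.

For $\lceil L^{3/2}\rceil<s\le S$, use Lemma 1 with $\ell=\ell_+-L^{-1/4}$. Put $\beta=(1-L^{-3/2})^2(\ell/L)^2=1-o(1)$. Since $\ell/s=o(1)$,

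$$\frac{\ell}{s-1}\,p_s^{1-1/s}\le(1+o(1))\,Le^{-\ell_+}\int_{s-1}^s\exp\Big(-\beta\delta x-\frac{\beta L^2}{2x}\Big)\frac{dx}x.$$

By (3), these integrals sum to at most $2K_0(z)$, where $z=\beta L\sqrt{2\delta}$. Combining the three parts with (11),

$$n\delta\,P(Z>\delta)\le(1+o(1))\,e^{-3\eta}\,\frac{z^2K_0(z)}{\kappa}\,\ln L+o(1).\tag{14}$$

*Step 3: the regret of one machine.* Fix $k$ with $\Delta=\Delta_k>0$. Put $T=\min\{s\ge1:I_k(s)<u_*\}$ and $\delta=(1-1/L)\Delta$. Machine $k$ is never played again once its index is below $u_*-Z$. So $N_k\le T$ if $Z\le0$, and $N_k\le L^2/\Delta+1$ if $Z\le\delta$. In every case $N_k\le n$. By (13),

$$\Delta\,EN_k\le\Delta\,ET+n\Delta\,P(Z>\delta)+o(1).\tag{15}$$

There are three cases.

1. *$\Delta\le L^{-2+\eta/2}$.* The count $\lfloor\ell_-/\Delta\rfloor+1$ lies above the window, so $\Delta T\le\ell_-+\Delta$. By (14) and the definition of $\kappa$, (15) is at most $\ell_+-(1-2\eta-e^{-3\eta}-o(1))\ln L$. This is below $\ell_+-1$, because $e^{-3\eta}<1-2\eta$.

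2. *$\Delta>L^{-1/4}$.* The same count lies below the window, so $\Delta T\le\ell_-+D$. Here $z\ge L^{\eta/4}$, so (14) is $o(1)$. Again (15) is below $\ell_+-1$.

3. *$L^{-2+\eta/2}<\Delta\le L^{-1/4}$.* We still have $z\ge L^{\eta/4}$, so (14) is $o(1)$. Since $\Delta T\le\ell_++\Delta$, (15) is at most $\ell_++o(1)$.

Summing over $k$ proves the first assertion.

*Step 4: uniform machines.* Only case 3 needs improvement. Let $w\le1$ now be the rescaled width of machine $k$. Under the range-corrected rule, all its levels are at most $\ell'=\ell_+-1+w$. Put

$$s_1=\lfloor\ell'/\Delta\rfloor+1,\qquad\xi=u_k-\max_{i\le s_1}X_{k,i},\qquad s_2=\lfloor\ell'/(\Delta+\xi)\rfloor+1\le s_1.$$

Then $I_k(s_2)\le u_k-\xi+\ell'/s_2<u_*$, so $T\le s_2$. The moments of a uniform maximum give

$$E\xi=\frac{w}{s_1+1}\ge\frac{w\Delta}{\ell'+2\Delta},\qquad E\xi^2\le\frac2{s_1^2}\le\frac{2\Delta^2}{\ell'^2}.$$

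Using $(1+x)^{-1}\le1-x+x^2$ for $x\ge0$,

$$\Delta\,ET\le\Delta+\ell'\Big(1-\frac{E\xi}{\Delta}+\frac{E\xi^2}{\Delta^2}\Big)\le\ell'-w+o(1)=\ell_+-1+o(1).$$

Together with (15), this proves the second assertion. ∎

**Proof of Theorem 3.** Fix $k$ with rescaled gap $\Delta>0$. For an integer $j>L/\Delta+1$, put $\delta_j=\Delta-L/j>0$.

If $N_k>j$, then machine $k$ had count $j$ and the largest index after some number $t\in[j,n]$ of plays. So $u_*-Y_s+(\ln j)/s\le u_k+L/j$ for some $s\le n$. Lemma 1 with $\ell=\ln j$ gives

$$P(N_k>j)\le9\sum_{s\ge1}g_s(j)\,e^{-s\delta_j},\qquad g_s(x)=\frac{\ln x}{xs}\,e^{-(\ln x)^2/(2s)}.$$

For $j\le2L/\Delta$, use $g_s(j)\le1/(j\sqrt s)$ and $\sum_{s\ge1}s^{-1/2}e^{-s\delta}\le\sqrt{\pi/\delta}$. The resulting bound decreases in $j$, so these values of $j$ contribute at most

$$9\sqrt\pi\int_{L/\Delta}^{2L/\Delta}\frac{dx}{x\sqrt{\Delta-L/x}}=\frac{9\sqrt\pi}{\sqrt\Delta}\int_1^2\frac{dv}{\sqrt{v(v-1)}}\le\frac{32}{\sqrt\Delta}.$$

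For $j>2L/\Delta$ we have $\delta_j\ge\Delta/2$. The function $g_s$ is at most $1/e$, decreases on $[3,\infty)$, and has integral 1 over $[1,\infty)$. Hence $\sum_{j\ge2}g_s(j)\le2$, and these values of $j$ contribute at most $18\sum_{s\ge1}e^{-s\Delta/2}\le36/\Delta$.

At most $L/\Delta+2$ values of $j\ge0$ remain. Since $EN_k=\sum_{j\ge0}P(N_k>j)$,

$$\Delta\,EN_k\le L+2\Delta+32\sqrt\Delta+36\le L+52+18\Delta.$$

Use $\Delta\le D$, sum over the suboptimal machines, and divide by $D$. ∎
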